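\documentclass[times,sort&compress,3p]{elsarticle}
\usepackage{amsmath,amsfonts,amssymb,amsthm,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Sph}{\mathcal{S}^{d-1}}
\newcommand{\E}{{\rm E}}
\newcommand{\Cov}{{\rm Cov}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\begin{frontmatter}

\title{A Lee--Yang Theorem for the Attractive von Mises--Fisher Auto Model in Every Dimension, with Polynomial-Time Likelihood on Bounded-Degree Graphs in a Nonzero Field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The von Mises--Fisher auto model describes dependent unit vectors in $\R^d$. It has been fitted by score matching because its normalizing constant is regarded as intractable. We prove that, for attractive interactions of any strength, on any finite graph and for every $d\geq 2$, the normalizing constant has only purely imaginary zeros as a function of the strength of the external field. This is the Lee--Yang theorem for the classical $O(d)$ ferromagnet, which on general graphs was known for $d\leq 3$. The proof shows that heat flow on the sphere preserves a class of zero-free polynomials. For attractive models on graphs of bounded degree in a nonzero field, we deduce exponential decay of correlations and a deterministic polynomial-time approximation scheme for the normalizing constant. If moreover the interaction is positive and no site is isolated, then one Newton step from the score matching estimator is asymptotically efficient, and Wilks' theorem holds.
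\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

An auto model \cite{besag} specifies spatial dependence through simple conditional distributions. Its likelihood, however, contains an integral whose dimension grows with the number of sites. Score matching \cite{hyvarinen,mardia} and pseudolikelihood avoid this integral, in general at some cost in efficiency. Whether that cost has to be paid depends on whether the integral is really hard to compute.

Xu, Scealy, Wood and Zou \cite{xu} introduced the von Mises--Fisher (vMF) auto model for observations on the unit sphere of $\R^d$. They fitted it by score matching to geochemical compositions with $d=6$, and found a large positive interaction and a nonzero location parameter. They treat the normalizing constant as intractable, and their limit theory for this model covers only the null hypothesis of independence. Both difficulties concern strong dependence, where one must rule out a phase transition.

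The same distribution is known in statistical mechanics as the classical $O(d)$ model, with the location parameter acting as an external field. The classical way to exclude phase transitions in a field is the theorem of Lee and Yang \cite{leeyang} on the complex zeros of the normalizing constant. That theorem has not been available in the dimension of the application.

This article proves (i) the Lee--Yang theorem for attractive interactions in every dimension. For attractive models on graphs of bounded degree in a nonzero field, we then obtain (ii) analyticity, decay of correlations and a polynomial-time algorithm for the normalizing constant, and (iii) efficient likelihood inference from one realization, provided the interaction is positive and no site is isolated. We discuss the earlier work on each point in turn.

For (i), the original theorem \cite{leeyang} is the case $d=1$. The cases $d=2$ and $d=3$ were obtained in the 1970s, the latter through results for quantum spins \cite{asano,suzuki,dunlopnewman,dunlop}. Lieb and Sokal \cite{liebsokal} treated every $d$, but required the coupling in the direction of the field to dominate the sum of the couplings in the other $d-1$ directions. This excludes the rotation-invariant interaction when $d\geq3$. Kozitsky \cite{kozitsky} treats one-dimensional chains for even $d$. To our knowledge, the rotation-invariant case on general graphs has remained open for every $d\geq4$; see also \cite{fr12}. Theorem \ref{thm:LY} settles it, and replaces the sum in the condition of Lieb and Sokal by a maximum.

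For (ii), the Ising case has a randomized algorithm \cite{js} and, for bounded degree and nonzero field, a deterministic one \cite{lss}. Polynomial-time counting for the circle at every fixed temperature is given in \cite{miao}. Exponential decay of correlations in a field is proved for $d\leq3$ in \cite{fr12,fr17}. We know of no published result of either kind that covers all interaction strengths in general dimension. Once Theorem \ref{thm:LY} is available, our arguments follow established routes: analytic continuation from strong fields \cite{lp,fr17}, and the interpolation method of Barvinok \cite{barvinok} and Patel and Regts \cite{patel}.

For (iii), central limit theorems for conditionally centred statistics \cite{comets,deb} justify inference from local estimating equations without mixing assumptions. They do not give a likelihood theory, which for Gibbs fields usually rests on assumed regularity of the model \cite{mase}. Here that regularity is proved, for every positive interaction strength.

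Section \ref{sec:model} recalls the model and its score matching estimator. Section \ref{sec:LY} states the Lee--Yang theorem and explains the idea behind it. Section \ref{sec:lik} gives the consequences for the likelihood, and Section \ref{sec:concl} describes their limits. All proofs are collected in Section \ref{sec:tech}.

\section{The von Mises--Fisher Auto Model}\label{sec:model}

\subsection{The Model and Its Normalizing Constant}

Throughout, $d\geq2$, $\sigma$ is the uniform probability measure on the unit sphere $\Sph\subset\R^d$, and $e=(1,0,\ldots,0)^\top$. For $z,w\in\CC^d$ we write $z\cdot w=\sum_a z_aw_a$, without complex conjugation. We split a vector as $z=(z_1,z')$ with $z'\in\CC^{d-1}$, and $\|\cdot\|$ is the Euclidean norm or the associated operator norm.

Let $\mathcal{E}$ be the edge set of a simple graph on $\{1,\ldots,n\}$, and let $N(i)$ be the set of neighbours of $i$. With $\theta=(\xi,\beta)\in\R\times\R^d$, the vMF auto model has density
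\begin{equation}\label{eq:model}
p(y_1,\ldots,y_n|\theta)=\frac{1}{Z(\xi,\beta)}\exp\Bigg\{\xi\sum_{\{i,j\}\in\mathcal{E}}y_i\cdot y_j+\sum_{i=1}^n\beta\cdot y_i\Bigg\}
\end{equation}
with respect to $\sigma^{\otimes n}$. Each edge is counted twice in \cite{xu}, so our $\xi$ is twice theirs. The model is called \emph{attractive} if $\xi\geq0$, and $\beta$ is called the \emph{field}. We write
\[
A(\theta)=\log Z(\xi,\beta),\qquad T=\Bigg(\sum_{\{i,j\}\in\mathcal{E}}y_i\cdot y_j,\ \sum_{i=1}^ny_i\Bigg),
\]
so that the log-likelihood is $L(\theta)=\theta\cdot T-A(\theta)$.

\subsection{The Score Matching Estimator}

Put $m_i=\sum_{j\in N(i)}y_j$, let $G_i=(m_i,I_d)$ be a $d\times(d+1)$ matrix, and let $P_i=I_d-y_iy_i^\top$. Given the other sites, $y_i$ has the vMF distribution with natural parameter $G_i\theta$. The score matching estimator of \cite{xu} is
\begin{equation}\label{eq:sm}
\hat\theta_{\rm SM}=\hat W^{-1}\hat v,\qquad \hat W=\frac1n\sum_{i=1}^nG_i^\top P_iG_i,\qquad \hat v=\frac{d-1}{n}\sum_{i=1}^nG_i^\top y_i .
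\end{equation}

\section{A Lee--Yang Theorem in Every Dimension}\label{sec:LY}

The main theorem allows unequal and anisotropic couplings, and a separate complex field at each site. The fields range over the tube
\[
\mathcal{T}=\{z\in\CC^d:\re z_1>\|\im z'\|\},
\]
an open convex cone which also appears in \cite{dunlop,liebsokal}.

\begin{theorem}\label{thm:LY}
Let $d\geq2$ and $n\geq1$. For $i<j$, let $J_{ij}\geq0$ and let $B_{ij}$ be a real $(d-1)\times(d-1)$ matrix with $\|B_{ij}\|\leq J_{ij}$. Put
\begin{equation}\label{eq:H}
H(y)=\sum_{i<j}\big(J_{ij}\,y_{i1}y_{j1}+y_i'\cdot B_{ij}y_j'\big).
\end{equation}
Then, for all $b_1,\ldots,b_n\in\mathcal{T}$,
\[
\int\exp\Bigg\{H(y)+\sum_{i=1}^nb_i\cdot y_i\Bigg\}\,\sigma^{\otimes n}(dy)\neq0 .
\]
\end{theorem}

The rotation-invariant interaction is $B_{ij}=J_{ij}I_{d-1}$. Taking $b_i=he$ and using the symmetry $y\mapsto-y$ gives the classical form of the statement.

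\begin{corollary}\label{cor:LY}
For every $d\geq2$, every finite graph and every $\xi\geq0$, all zeros of the entire function $h\mapsto Z(\xi,he)$ are purely imaginary.
\end{corollary}

The proof uses the following complex neighbourhood of the hemisphere $\{y\in\Sph:y_1>0\}$:
\[
\Omega=\{z\in\mathcal{T}:z\cdot z=1\}.
\]
We call a polynomial on $\CC^d$ \emph{stable} if it has no zero in $\Omega$. The integrand of Theorem \ref{thm:LY} is a limit of polynomials with no zero in $\Omega^n$, so the task is to carry this property through integration over the sphere. We integrate gradually, by running the heat flow of the Laplace--Beltrami operator.

Proposition \ref{prop:heat} shows that this flow preserves stability. A zero can enter $\Omega$ only by crossing a real hypersurface of Lorentzian signature, on which the Laplace--Beltrami operator becomes a wave operator. In the spacelike directions the flow is a forward heat equation, and the usual minimum principle applies. In the single timelike direction it is a backward heat equation, which is controlled by the roots of a polynomial in one variable, as in the classical theory of real zeros \cite{debruijn}. The two estimates can be combined because we are free to choose the timelike direction, and we align it with the gradient of the phase of the polynomial.

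\section{Theoretical Results for the Likelihood}\label{sec:lik}

\subsection{Conditions}

Fix an integer $D\geq1$ and numbers $\xi_1>0$ and $0<h_0<h_1$. There is no smallness assumption on $\xi_1$ and no largeness assumption on $h_0$.

\begin{description}
\item[(C1)] Every site has at most $D$ neighbours.
\item[(C2)] The parameter lies in $\Theta=\{(\xi,\beta):0\leq\xi\leq\xi_1,\ h_0\leq\|\beta\|\leq h_1\}$.
\item[(C3)] Every site has at least one neighbour, and the true parameter $\theta_0$ is a fixed interior point of $\Theta$.
\end{description}

The application in \cite{xu} has $d=6$ and $D=8$, and its fitted parameter is an interior point of such a set $\Theta$. Below, $c$, $C$ and $r$ denote positive constants that depend only on $d$, $D$ and $\Theta$, and may change from line to line.

\subsection{Analyticity and Decay of Correlations}

\begin{theorem}\label{thm:analytic}
Suppose that Conditions (C1) and (C2) hold.
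\begin{enumerate}
\item[(a)] The function $A$ extends holomorphically to the $r$-neighbourhood of $\Theta$ in $\CC^{d+1}$, and $|A|\leq Cn$ there.
\item[(b)] For all sites $i$ and $j$, $\|\Cov_\theta(y_i,y_j)\|\leq C\exp\{-c\dist(i,j)\}$, where $\dist$ is the graph distance.
\end{enumerate}
\end{theorem}

By Vitali's theorem, any pointwise limit of $A/n$ along graphs of bounded degree is therefore real analytic on $\{\xi>0,\ \beta\neq0\}$. In this sense the attractive model has no phase transition in a nonzero field.

\subsection{Computation of the Normalizing Constant}

\begin{theorem}\label{thm:alg}
Suppose that Conditions (C1) and (C2) hold. There is a deterministic algorithm which, given the graph, a rational $\theta\in\Theta$ and $\varepsilon\in(0,1/2)$, returns $\hat A$ with $|\hat A-A(\theta)|\leq\varepsilon$. Its running time is at most $(n/\varepsilon)^C$ times a polynomial in the length of the input.
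\end{theorem}

The error is additive in $\log Z$ itself, not in $n^{-1}\log Z$. Thus likelihood ratios on $\Theta$ can be evaluated to any inverse-polynomial relative accuracy in polynomial time.

\subsection{Asymptotic Normality and Hypothesis Testing}

Define the information per site and the normalized score by
\[
\mathcal{I}_n=n^{-1}\nabla^2A(\theta_0),\qquad S_n=n^{-1/2}\{T-\nabla A(\theta_0)\}.
\]
Let $\hat\theta$ be the maximum likelihood estimator, and let
\begin{equation}\label{eq:onestep}
\tilde\theta=\hat\theta_{\rm SM}+\{\nabla^2A(\hat\theta_{\rm SM})\}^{-1}\{T-\nabla A(\hat\theta_{\rm SM})\}
\end{equation}
be the result of one Newton step from (\ref{eq:sm}). For a null hypothesis ${\rm H}_0$ that specifies $\ell$ coordinates of $\theta$, let $T_{\rm LR}=2\{\sup L-\sup_{{\rm H}_0}L\}$.

\begin{theorem}\label{thm:stat}
Suppose that Conditions (C1)--(C3) hold along a sequence of graphs with $n\to\infty$, and that one realization of (\ref{eq:model}) is observed on each graph.
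\begin{enumerate}
\item[(a)] The eigenvalues of $\mathcal{I}_n$ lie in $[c,C]$, and $\mathcal{I}_n^{-1/2}S_n\stackrel{d}{\longrightarrow}N(0,I_{d+1})$. Uniformly for bounded $u$,
\begin{equation}\label{eq:lan}
L(\theta_0+n^{-1/2}u)-L(\theta_0)=u\cdot S_n-\tfrac12u^\top\mathcal{I}_nu+O(n^{-1/2}).
\end{equation}
\item[(b)] The estimators $\hat\theta$ and $\tilde\theta$ exist with probability tending to one, $\tilde\theta-\hat\theta=O_p(n^{-1})$, and
\[
\sqrt n\,\mathcal{I}_n^{1/2}(\tilde\theta-\theta_0)\stackrel{d}{\longrightarrow}N(0,I_{d+1}).
\]
\item[(c)] Under ${\rm H}_0$, $T_{\rm LR}\stackrel{d}{\longrightarrow}\chi^2_\ell$.
\item[(d)] There are approximations to $\tilde\theta$ and $T_{\rm LR}$, computable deterministically in time polynomial in $n$, for which (b) and (c) still hold.
\end{enumerate}
\end{theorem}

Part (a) is local asymptotic normality. The covariance in (b) is therefore the efficiency bound for regular estimators \cite{vdv}.

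\section{Conclusion}\label{sec:concl}

The attractive vMF auto model has the Lee--Yang property on every graph and in every dimension. When the degree is bounded and the field is nonzero, its likelihood can consequently be approximated in polynomial time at any fixed interaction strength. Under Condition (C3), score matching supplies a starting value from which a single Newton step attains full efficiency.

The exponent in Theorem \ref{thm:alg} may be very large, and our bound on it deteriorates as the field tends to zero. The theorem is a statement about complexity, and we have not tested the algorithm numerically. Theorems \ref{thm:analytic}--\ref{thm:stat} do not cover zero field, unbounded degree or general repulsive interactions.

\section{Technical Details}\label{sec:tech}

\subsection{Auxiliary Results and Their Proofs}

We begin with the geometry of $\Omega$. Consider the real subspace
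\[
\mathcal{M}=\{x=(-\mathrm{i}x_0,x'):x_0\in\R,\ x'\in\R^{d-1}\}\subset\CC^d .
\]
On $\mathcal{M}$ the bilinear form is $x\cdot x=-x_0^2+\|x'\|^2$. As usual, a nonzero $x\in\mathcal{M}$ is called timelike, null or spacelike according as $x\cdot x$ is negative, zero or positive. The form is positive definite on the orthogonal complement of a timelike vector. Put
\[
\mathcal{K}=\{x\in\mathcal{M}:x_0>\|x'\|\},\qquad \Sigma=\{x\in\mathcal{M}:x\cdot x=1\},\qquad \mathcal{N}=\{x\in\mathcal{M}\setminus\{0\}:x\cdot x=0\}.
\]
Then $\mathcal{T}=\mathcal{M}+\mathrm{i}\mathcal{K}$. The hypersurface $\Sigma$ is de Sitter space, and $\Omega$ is its forward tube \cite{bros}.

A \emph{frame} is a pair $(x,u)$ with $x\in\Sigma$, $u\in\mathcal{K}$, $u\cdot u=-1$ and $x\cdot u=0$. For a frame, $x\pm u\in\mathcal{N}$, and we set
\[
\gamma_{x,u}(\zeta)=\tfrac12\{\zeta(x+u)+\zeta^{-1}(x-u)\},\qquad \zeta\in\CC\setminus\{0\}.
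\]

\begin{lemma}\label{lem:geom}
\begin{enumerate}
\item[(a)] If $z\in\mathcal{T}$, then $z\cdot z\notin(-\infty,0]$. If $z,w\in\Omega$, then $z\cdot w\notin(-\infty,-1]$.
\item[(b)] Each $\gamma_{x,u}$ maps $\R\setminus\{0\}$ into $\Sigma$ and the open upper half-plane into $\Omega$. The images of the upper half-plane cover $\Omega$, and $\Omega$ is a connected complex manifold.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:geom}]
(a) Write $z=p+\mathrm{i}v$ with $p\in\mathcal{M}$ and $v\in\mathcal{K}$. If $z\cdot z$ is real, then $p\cdot v=0$. Hence $p\cdot p\geq0$ and $z\cdot z=p\cdot p-v\cdot v>0$. The second claim follows from the first, because $z+w\in\mathcal{T}$ and $(z+w)\cdot(z+w)=2+2z\cdot w$.

(b) Since $(x+u)\cdot(x-u)=2$, the curve lies on the quadric $z\cdot z=1$. For real $\zeta$ it lies in $\mathcal{M}$. For $\zeta=\exp(a+\mathrm{i}s)$ with $0<s<\pi$, its component in $\mathrm{i}\mathcal{M}$ is $\mathrm{i}\sin s\,(x\sinh a+u\cosh a)\in\mathrm{i}\mathcal{K}$.

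Conversely, let $z=p+\mathrm{i}v\in\Omega$. Then $p\cdot v=0$, and $p\cdot p=\cos^2s$, $v\cdot v=-\sin^2s$ for some $s\in(0,\pi/2]$. So $z=x\cos s+\mathrm{i}u\sin s=\gamma_{x,u}(\exp(\mathrm{i}s))$ for some frame; if $p=0$, any $x\in\Sigma$ orthogonal to $u$ will do. Finally, $\Omega$ is open in the smooth quadric. It is connected because $\gamma_{x,u}(\mathrm{i})=\mathrm{i}u$ and the set $\{u\in\mathcal{K}:u\cdot u=-1\}$ is connected.
\end{proof}

Fix $k\geq1$. For a polynomial $f$ on $\CC^d$ of degree at most $k$, let $f^{[k]}$ be its homogeneous part of degree $k$. We call $f$ \emph{regular} if $f$ has no zero on $\Sigma$ and $f^{[k]}$ has no zero on $\mathcal{N}$.

\begin{lemma}\label{lem:homotopy}
If one member of a continuous path of regular polynomials of degree $k$ is stable, then every member is stable.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:homotopy}]
Fix a frame. For regular $f$, the function $\zeta^kf(\gamma_{x,u}(\zeta))$ is a polynomial in $\zeta$. Its coefficient of $\zeta^{2k}$ is $2^{-k}f^{[k]}(x+u)\neq0$, and its constant term is $2^{-k}f^{[k]}(x-u)\neq0$. It therefore has degree exactly $2k$ and no real root. By continuity of roots, the number of its roots in the upper half-plane is constant along the path. By Lemma \ref{lem:geom}(b), stability means that this number is zero for every frame.
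\end{proof}

Let $R=\sum_az_a\,\partial/\partial z_a$ be the Euler operator, and define on polynomials
\begin{equation}\label{eq:lap}
\Delta=(z\cdot z)\sum_{a=1}^d\frac{\partial^2}{\partial z_a^2}-R(R+d-2).
\end{equation}
This operator maps the homogeneous polynomials of each degree into themselves, so $\exp(t\Delta)$ is well defined on polynomials. On $\Sph$, $\Delta$ is the Laplace--Beltrami operator and $\exp(t\Delta)$ is the heat semigroup. The next lemma is the central estimate.

\begin{lemma}\label{lem:min}
Let $f$ be regular and stable, of degree $k$. If $x$ minimizes $|f|$ over $\Sigma$, then
\[
\re\frac{\Delta f(x)}{f(x)}\geq-\frac k2 .
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:min}]
The tangent space of $\Sigma$ at $x$ is $x^\perp\subset\mathcal{M}$. Since $x$ is a critical point of $\log|f|$, there is a vector $q\in x^\perp$ such that
\[
\partial_wf(x)/f(x)=\mathrm{i}\,q\cdot w\qquad\text{for all }w\in x^\perp .
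\]
Let $(x,u)$ be any frame at $x$, and let $w_1,\ldots,w_{d-2}$ be an orthonormal basis of $\{x,u\}^\perp$. Put
\[
g(\tau)=f(x\cosh\tau+u\sinh\tau),\qquad g_a(\tau)=f(x\cos\tau+w_a\sin\tau).
\]
Let $F$ be the Hessian of $f$ at $x$, viewed as a bilinear form. Then $g''(0)=F(u,u)+Rf(x)$ and $g_a''(0)=F(w_a,w_a)-Rf(x)$. The trace of $F$ is $F(x,x)-F(u,u)+\sum_aF(w_a,w_a)$, and $F(x,x)=R(R-1)f(x)$. Hence (\ref{eq:lap}) gives
\begin{equation}\label{eq:wave}
\Delta f(x)=-g''(0)+\sum_{a=1}^{d-2}g_a''(0).
\end{equation}

\emph{Part I: spacelike directions.} The function $\log|g_a|$ has a minimum at $0$. Since $g_a''/g_a=(\log g_a)''+(g_a'/g_a)^2$,
\begin{equation}\label{eq:space}
\re\{g_a''(0)/g_a(0)\}\geq-(q\cdot w_a)^2 .
\end{equation}

\emph{Part II: the timelike direction.} Write $\zeta=\exp(\tau)$. By the proof of Lemma \ref{lem:homotopy}, $g(\tau)$ is a nonzero constant times $\zeta^{-k}\prod_{j=1}^{2k}(\zeta-\rho_j)$, where every $\im\rho_j<0$. Put $r_j=1/(1-\rho_j)=\alpha_j+\mathrm{i}\eta_j$, so that every $\eta_j<0$. Differentiation gives
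\[
(\log g)'(0)=-k+\sum_jr_j,\qquad(\log g)''(0)=\sum_j(r_j-r_j^2).
\]
The first expression equals $\mathrm{i}\,q\cdot u$, so
\begin{equation}\label{eq:causal}
q\cdot u=\sum_j\eta_j<0 .
\end{equation}
As $\alpha-\alpha^2\leq1/4$ and the $\eta_j$ have a common sign,
\begin{equation}\label{eq:time}
\re\frac{g''(0)}{g(0)}=\sum_{j=1}^{2k}(\alpha_j-\alpha_j^2)+\sum_{j=1}^{2k}\eta_j^2-\Bigg(\sum_{j=1}^{2k}\eta_j\Bigg)^2\leq\frac k2 .
\end{equation}

\emph{Part III: choice of the frame.} We have $\sum_a(q\cdot w_a)^2=q\cdot q+(q\cdot u)^2$. So (\ref{eq:wave}), (\ref{eq:space}) and (\ref{eq:time}) give, for every frame $(x,u)$,
\[
\re\frac{\Delta f(x)}{f(x)}\geq-\frac k2-\{q\cdot q+(q\cdot u)^2\}.
\]
It remains to show that the term in braces has infimum zero. By (\ref{eq:causal}), $q$ is not orthogonal to any timelike vector of $x^\perp$, so $q$ is timelike or null. If $q$ is timelike, take $u$ proportional to $q$, and the term vanishes. If $q$ is null, fix a frame $(x,u_0)$ and take
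\[
u_s=(u_0+sq)/(1-2s\,q\cdot u_0)^{1/2},\qquad s\geq0 .
\]
By (\ref{eq:causal}) and continuity, each $(x,u_s)$ is a frame, and $q\cdot u_s\to0$ as $s\to\infty$.
\end{proof}

\begin{proposition}\label{prop:heat}
If $f$ is a stable polynomial, then $\exp(t\Delta)f$ is stable for every $t\geq0$.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:heat}]
Choose $k\geq1$ with $\deg f\leq k$, and write $f_t=\exp(t\Delta)f$.

\emph{Part I: regular $f$.} By (\ref{eq:lap}), $f_t^{[k]}=\exp\{-k(k+d-2)t\}f^{[k]}$ on $\mathcal{N}$, so $f_t^{[k]}$ has no zero there. As $x\to\infty$ in $\Sigma$, the direction $x/\|x\|$ approaches $\mathcal{N}$. Hence $|f_t(x)|\to\infty$, uniformly for $t$ in bounded intervals. It follows that $\mu(t)=\min_\Sigma|f_t|$ is attained and is continuous in $t$.

Suppose that $\mu$ has a first zero $t_*>0$. For $t<t_*$ the polynomial $f_t$ is regular, and it is stable by Lemma \ref{lem:homotopy}. Fix $t'<t_*$. The function
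\[
\Phi(t,x)=(k/2+1)t+\log|f_t(x)|
\]
attains its minimum on $[0,t']\times\Sigma$. At a minimum point, Lemma \ref{lem:min} gives $\partial_t\Phi=k/2+1+\re(\Delta f_t/f_t)\geq1$. This is possible only if $t=0$. Therefore $\mu(t')\geq\mu(0)\exp\{-(k/2+1)t'\}$, and letting $t'\uparrow t_*$ gives a contradiction. So every $f_t$ is regular, and hence stable by Lemma \ref{lem:homotopy}.

\emph{Part II: general $f$.} For $\delta\in[0,1]$ define
\[
M_\delta(z)=\frac{(z_1+\delta,\ \sqrt{1-\delta^2}\,z')}{1+\delta z_1},\qquad f^\delta(z)=(1+\delta z_1)^kf(M_\delta(z)).
\]
Then $f^\delta$ is a polynomial of degree at most $k$ that depends continuously on $\delta$, and $f^0=f$. The map $M_\delta$ preserves the equation $z\cdot z=1$.

Let $\delta>0$. For $x\in\Sigma$, the point $z=M_\delta(x)$ satisfies
\[
\re z_1=\frac{\delta(1+x_0^2)}{1+\delta^2x_0^2}>\frac{\delta\sqrt{1-\delta^2}\,|x_0|\sqrt{1+x_0^2}}{1+\delta^2x_0^2}=\|\im z'\| .
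\]
So $z\in\Omega$ and $f^\delta(x)\neq0$. For $x\in\mathcal{N}$,
\[
(f^\delta)^{[k]}(x)=(-\mathrm{i}\delta x_0)^k\,f\bigg(\frac1\delta,\ \frac{\mathrm{i}\sqrt{1-\delta^2}}{\delta}\,\frac{x'}{x_0}\bigg),
\]
and the argument of $f$ lies in $\Omega$ because $\|x'\|=|x_0|>0$. Thus $f^\delta$ is regular for $\delta\in(0,1]$. Since $f^1=(1+z_1)^kf(e)$ is stable, Lemma \ref{lem:homotopy} shows that all these $f^\delta$ are stable.

By Part I, $\exp(t\Delta)f^\delta$ is stable. Let $\delta\downarrow0$. By Hurwitz's theorem on the connected manifold $\Omega$, either $f_t$ is stable or it vanishes on all of $\Omega$. In the second case it vanishes on a hemisphere, and hence on $\Sph$. This is impossible, because the heat semigroup is injective and $f(e)\neq0$.
\end{proof}

\begin{proposition}\label{prop:LY}
Let $H$ be as in Theorem \ref{thm:LY}, and let $Q$ be a polynomial on $(\CC^d)^n$ with no zero in $\Omega^n$. Then
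\[
Z_Q(b)=\int Q(y)\exp\Bigg\{H(y)+\sum_{i=1}^nb_i\cdot y_i\Bigg\}\,\sigma^{\otimes n}(dy)
\]
has no zero in $\mathcal{T}^n$.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:LY}]
By the singular value decomposition, a real square matrix of norm at most one is a finite convex combination of orthogonal matrices. Hence $H$ is a finite sum of terms $J\,y_i\cdot Oy_j$, where $J>0$ and $O$ is a real orthogonal matrix fixing $e$. Every such $O$ preserves $\Omega$. For an integer $k$ larger than all these $J$, and $b\in\mathcal{T}^n$, define a polynomial in $z_1,\ldots,z_n\in\CC^d$ by
\[
Q_{k,b}(z)=Q(z)\prod_{(i,j,J,O)}\Big(1+\frac Jk\,z_i\cdot Oz_j\Big)^k\ \prod_{i=1}^n\Big\{\Big(z_i+\frac{b_i}{2k}\Big)\cdot\Big(z_i+\frac{b_i}{2k}\Big)\Big\}^k .
\]
By Lemma \ref{lem:geom}(a), it has no zero in $\Omega^n$. As $k\to\infty$ it converges to the integrand of $Z_Q(b)$, uniformly on $(\Sph)^n$ and locally uniformly in $b$.

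Apply $\exp(k\Delta)$ in each of the $n$ vector variables in turn. By Proposition \ref{prop:heat}, used with the other variables fixed in $\Omega$, each step preserves the absence of zeros in $\Omega^n$. Evaluating the result at $(e,\ldots,e)$ gives
\[
\int Q_{k,b}(y)\prod_{i=1}^n\kappa_k(y_i)\,\sigma^{\otimes n}(dy)\neq0,
\]
where $\kappa_t$ is the density of the heat kernel started at $e$. Since $\kappa_k\to1$ uniformly, these polynomials in $b$ converge to $Z_Q$ locally uniformly.

By Hurwitz's theorem, $Z_Q$ has no zero in $\mathcal{T}^n$ or vanishes identically. It is the Laplace transform of a compactly supported complex measure, which is nonzero because $Q(e,\ldots,e)\neq0$. So it does not vanish identically.
\end{proof}

The last auxiliary result is a standard polymer estimate for strong fields; compare \cite{fr17}. For complex $\zeta$ with $Z(\zeta,he)\neq0$, let $\langle\cdot\rangle_{\zeta,h}$ denote integration against (\ref{eq:model}) with $\theta=(\zeta,he)$.

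\begin{proposition}\label{prop:strong}
Suppose that Condition (C1) holds. There is $h_*=h_*(d,D,\xi_1)>0$ such that, for real $h\geq h_*$ and complex $|\zeta|\leq3\xi_1$, we have $Z(\zeta,he)\neq0$ and $|\langle\phi\rangle_{\zeta,h}|\leq9\sup|\phi|$ for every bounded $\phi$ that depends on at most two sites.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:strong}]
Let $\E_0$ refer to independent vMF vectors with natural parameter $he$. For an edge $\{i,j\}$ put $f_{ij}=\exp\{\zeta(y_i\cdot y_j-1)\}-1$. Let $\eta$ be the supremum over $|\zeta|\leq3\xi_1$ of $(\E_0|f_{ij}|^{2D})^{1/(2D)}$. It tends to zero as $h\to\infty$, so we may choose $h_*$ such that $2D^2\eta\leq1/3$ for all $h\geq h_*$.

The edges can be partitioned into $2D$ matchings, and the $f_{ij}$ within a matching are independent. H\"older's inequality gives $\E_0\prod_{\{i,j\}\in\Gamma}|f_{ij}|\leq\eta^{|\Gamma|}$ for every edge set $\Gamma$. A connected set of $m$ edges is traced by a closed walk of length $2m$, so at most $D^{2m}$ such sets contain a given site.

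For a set $V$ of sites, let $\Xi_V=\E_0\prod(1+f_{ij})$, the product being over edges within $V$. We claim that $|\Xi_{V\setminus\{v\}}|\leq2|\Xi_V|$ for all $v\in V$. Expand the product and single out the component $\Gamma$ that contains $v$, with vertex set $V(\Gamma)$:
\[
\Xi_V=\Xi_{V\setminus\{v\}}+\sum_{\Gamma\neq\emptyset}\E_0\Bigg(\prod_{\{i,j\}\in\Gamma}f_{ij}\Bigg)\,\Xi_{V\setminus V(\Gamma)} .
\]
By induction on $|V|$, we have $|\Xi_{V\setminus V(\Gamma)}|\leq2^{|\Gamma|}|\Xi_{V\setminus\{v\}}|$. The sum therefore has modulus at most $\sum_{m\geq1}3^{-m}|\Xi_{V\setminus\{v\}}|=|\Xi_{V\setminus\{v\}}|/2$, which proves the claim. Since $\Xi_\emptyset=1$ and $Z(\zeta,he)$ is a nonzero multiple of $\Xi_{\{1,\ldots,n\}}$, the first assertion follows.

For the second, expand in the same way and single out the components that meet the two sites of $\phi$. If these have $m$ edges in total, at most $m+2$ sites are removed. Hence $|\langle\phi\rangle_{\zeta,h}|\leq4(\sum_{m\geq0}3^{-m})^2\sup|\phi|=9\sup|\phi|$.
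\end{proof}

\subsection{Proofs of Main Results}

\begin{proof}[Proof of Theorem \ref{thm:LY}]
Take $Q=1$ in Proposition \ref{prop:LY}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:analytic}]
Let $I=[h_*,h_*+1]$. Choose open discs $U'$ and $U$ with a common real centre such that
\[
[h_0,h_1]\cup I\subset U',\qquad\overline{U'}\subset U,\qquad\overline U\subset\{\re h>0\}.
\]
We use the two-constants theorem \cite{ransford} in the following form. There is $\omega>0$, depending only on $U$, $U'$ and $I$, such that for every holomorphic $g$ on $U$ and every $\delta\in[0,1]$,
\begin{equation}\label{eq:twoconst}
|g|\leq M\text{ on }U\ \text{ and }\ |g|\leq M\delta\text{ on }I\quad\Longrightarrow\quad|g|\leq M\delta^\omega\text{ on }U' .
\end{equation}

(a) For complex arguments, $\log|Z(\zeta,he)|\leq n(D|\zeta|+|h|)$. For real arguments the same bound holds for $|\log Z|$. For $\xi\in[0,\xi_1]$, Corollary \ref{cor:LY} shows that $h\mapsto\log Z(\xi,he)$ is holomorphic on the right half-plane. The Borel--Carath\'eodory inequality bounds its modulus by $Cn$ on $U$. Likewise, for $h\in I$, Proposition \ref{prop:strong} shows that $\zeta\mapsto\log Z(\zeta,he)$ is holomorphic on $|\zeta|<3\xi_1$, with modulus at most $Cn$ on $|\zeta|\leq2\xi_1$.

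Put $\xi(s)=\xi_1(1+\cos s)/2$ and
\[
a_m(h)=\frac1{2\pi}\int_0^{2\pi}\log Z(\xi(s),he)\exp(\mathrm{i}ms)\,ds,\qquad m\geq0 .
\]
Each $a_m$ is holomorphic on $U$, with $|a_m|\leq Cn$. For $h\in I$ we may shift the contour to $\im s=1$, because $|\xi(s)|\leq2\xi_1$ when $|\im s|\leq1$. This gives $|a_m(h)|\leq Cn\exp(-m)$ on $I$. By (\ref{eq:twoconst}), $|a_m|\leq Cn\exp(-\omega m)$ on $U'$.

Let $\mathsf{T}_m$ be the Chebyshev polynomials. The series
\[
a_0(h)+2\sum_{m\geq1}a_m(h)\,\mathsf{T}_m(2\zeta/\xi_1-1)
\]
converges uniformly, with sum bounded by $Cn$, for $h\in U'$ and $\zeta$ in the ellipse $\{\xi(s):|\im s|<\omega/2\}$. This ellipse is a neighbourhood of $[0,\xi_1]$. For $\zeta\in[0,\xi_1]$ the sum equals $\log Z(\zeta,he)$. Finally, rotation invariance gives $Z(\xi,\beta)=Z(\xi,\|\beta\|e)$ for real $\beta$. Substituting $h=(\beta\cdot\beta)^{1/2}$ in the series yields the required extension.

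(b) By rotation we may take $\beta=he$. Fix $\xi\in[0,\xi_1]$ and give the sites separate fields $b\in\mathcal{T}^n$. By Theorem \ref{thm:LY}, the mean $\langle y_i\rangle_b$ is holomorphic in $b$.

Let $v=(v_1,\mathrm{i}v')$, where $v_1$ and $v'$ are real and $v_1>\|v'\|$. Then $\re(v\cdot z)>0$ on $\Omega$. Proposition \ref{prop:LY} with $Q=a+v\cdot z_i$ shows that $a+v\cdot\langle y_i\rangle_b\neq0$ whenever $\re a>0$. Hence $\re(v\cdot\langle y_i\rangle_b)\geq0$ on $\mathcal{T}^n$.

Let $K\subset\mathcal{T}$ be a compact neighbourhood of $\{he:h\in\overline U\}$. For $b\in K^n$ put $b_j(s)=e+s(b_j-e)$. As $\mathcal{T}$ is open and convex, $b(s)\in\mathcal{T}^n$ for $s$ in a complex neighbourhood of $[0,1]$ that depends only on $K$. On this neighbourhood, $s\mapsto v\cdot\langle y_i\rangle_{b(s)}$ has nonnegative real part, and its modulus at $s=0$ is at most $\|v\|$. The Borel--Carath\'eodory inequality, applied along a finite chain of discs, bounds its modulus at $s=1$ by $C\|v\|$. The admissible $v$ span $\CC^d$, so $\|\langle y_i\rangle_b\|\leq C$ on $K^n$.

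The derivative of $\langle y_i\rangle_b$ in $b_j$ is the covariance of $y_i$ and $y_j$. Let $g(\zeta,h)$ be an entry of this covariance under $\langle\cdot\rangle_{\zeta,h}$. By Cauchy's estimate, $g(\xi,\cdot)$ is holomorphic and bounded by $C$ on $U$.

For $h\in I$, Proposition \ref{prop:strong} gives $|g(\zeta,h)|\leq90$ on $|\zeta|\leq3\xi_1$. The $m$th derivative of $g$ at $\zeta=0$ is a sum of joint cumulants, under a product measure, of a coordinate of $y_i$, a coordinate of $y_j$ and $m$ edge terms. Such a cumulant vanishes unless the edges connect $i$ to $j$. So $g(\cdot,h)$ vanishes to order at least $\dist(i,j)$ at zero, and Schwarz's lemma gives $|g(\xi,h)|\leq90\cdot3^{-\dist(i,j)}$ on $I$. Now (\ref{eq:twoconst}) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:alg}]
We follow the method of \cite{barvinok,patel}. Put $h=\|\beta\|$ and $a(\zeta)=A(\zeta,he)$, so that $A(\theta)=a(\xi)$. By Theorem \ref{thm:analytic}(a), $a$ is holomorphic and $|a|\leq Cn$ on the $r$-neighbourhood of $[0,\xi_1]$.

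\emph{Part I: reduction to Taylor coefficients.} By \cite[Lemma 2.2.3]{barvinok}, for any neighbourhood of $[0,1]$ there are $\varrho>1$ and a real polynomial $\varphi$, with $\varphi(0)=0$ and $\varphi(1)=1$, that maps $\{|s|\leq\varrho\}$ into this neighbourhood. A small perturbation makes the coefficients rational. Fix such a $\varphi$ for the $(r/\xi_1)$-neighbourhood.

The function $s\mapsto a(\xi\varphi(s))$ is bounded by $Cn$ on $|s|\leq\varrho$. Its Taylor polynomial of degree $k$, evaluated at $s=1$, is therefore within $Cn\varrho^{-k}$ of $a(\xi)$. This error is at most $\varepsilon/2$ for some $k\leq C\log(n/\varepsilon)$. Since $\varphi(0)=0$, this Taylor polynomial is determined by the coefficients of $a$ at zero up to order $k$.

\emph{Part II: computation of the coefficients.} Let $\E_0$ refer to independent vMF vectors with natural parameter $he$. For $\Gamma\subset\mathcal{E}$ define the power series
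\[
Z_\Gamma(\zeta)=\E_0\exp\Bigg(\zeta\sum_{\{i,j\}\in\Gamma}y_i\cdot y_j\Bigg),\qquad\psi_\Gamma=\sum_{\Gamma'\subset\Gamma}(-1)^{|\Gamma\setminus\Gamma'|}\log Z_{\Gamma'} .
\]
M\"obius inversion gives
\[
a(\zeta)=n\log\int\exp(hy_1)\,\sigma(dy)+\sum_{\emptyset\neq\Gamma\subset\mathcal{E}}\psi_\Gamma(\zeta).
\]
If each edge is given its own variable, then $\psi_\Gamma$ collects the monomials of $\log Z_{\mathcal{E}}$ whose support is exactly $\Gamma$. Hence $\psi_\Gamma=O(\zeta^{|\Gamma|})$, and by independence $\psi_\Gamma=0$ unless $\Gamma$ is connected. So only connected sets of at most $k$ edges are needed. There are at most $nkD^{2k}$ of them, they can be listed by enumerating walks, and each has at most $2^k$ subsets.

For such a subset $\Gamma'$, the exponent in $Z_{\Gamma'}$ is $\zeta$ times a sum of at most $dk$ products of two coordinates. The multinomial expansion of a power of order at most $k$ of this sum has at most $2^{(d+1)k}$ terms. The expectation of each term is a product of single-site moments of order at most $k$. Given these moments, the whole calculation takes $n\exp(Ck)$ arithmetic operations.

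\emph{Part III: precision.} Apart from the term $a(0)$, the output is a polynomial of degree at most $2k$ in the single-site moments, which lie in $[-1,1]$. Its coefficients are rational, with absolute values summing to at most $n\exp(Ck^2)$. It therefore suffices to know the moments and $a(0)/n$ to $C\{k^2+\log(n/\varepsilon)\}$ binary places. They are obtained from the series
\[
\int y^\alpha\exp(hy_1)\,\sigma(dy)=\sum_{m\geq0}\frac{h^m}{m!}\int y^\alpha y_1^m\,\sigma(dy),
\]
in which $\alpha$ is a multi-index and the integrals on the right are explicit rational numbers in $[-1,1]$. The remaining operations can be done exactly, with rational numbers of polynomial length. The total time is as stated.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stat}]
Choose a set $V_0$ of at least $n/(D+1)^3$ sites at mutual distance at least four. The blocks $\{i\}\cup N(i)$, $i\in V_0$, are disjoint and not adjacent to one another. Let $\mathcal{F}$ be generated by the sites outside all blocks. Given $\mathcal{F}$, the blocks are independent, and each has density at least $c$ with respect to the uniform product measure. For a unit vector $w=(w_0,w_*)\in\R\times\R^d$, the uniform product measure gives
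\begin{equation}\label{eq:unif}
\E_{\rm unif}\|G_iw\|^2=w_0^2|N(i)|+\|w_*\|^2\geq1 .
\end{equation}

(a) Given $\mathcal{F}$, the statistic $w\cdot T$ is a sum of functions of the separate blocks. The function for block $i$ depends on $y_i$ only through the additive term $(G_iw)\cdot y_i$. By (\ref{eq:unif}), its variance under the uniform measure is at least $1/d$. Its conditional variance is therefore at least $c/d$. Summing over $V_0$ gives $w^\top\mathcal{I}_nw\geq c$.

By Theorem \ref{thm:analytic}(a) and Cauchy's estimates, the second and third derivatives of $A$ are bounded by $Cn$ near $\Theta$. This gives the upper bound on $\mathcal{I}_n$, and, for bounded $u$,
\[
\log\E\exp(u\cdot S_n)=A(\theta_0+n^{-1/2}u)-A(\theta_0)-n^{-1/2}u\cdot\nabla A(\theta_0)=\tfrac12u^\top\mathcal{I}_nu+O(n^{-1/2}).
\]
Both the normal limit and (\ref{eq:lan}) follow.

(b) We first show that $\hat\theta_{\rm SM}$ is $\sqrt n$-consistent, by the usual conditional centring argument. The matrix $n\hat W$ dominates $\sum_{i\in V_0}G_i^\top P_iG_i$. Given $\mathcal{F}$, these summands are independent and bounded, and by (\ref{eq:unif}) their means are at least $cI_{d+1}$. Chebyshev's inequality gives $\hat W\succeq cI_{d+1}$ with probability tending to one.

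Next, $n(\hat W\theta_0-\hat v)=\sum_i\chi_i$, where $\chi_i=G_i^\top\{P_iG_i\theta_0-(d-1)y_i\}$. Integration by parts on the sphere shows that $\chi_i$ has mean zero given all sites other than $i$. As $\chi_j$ depends only on $j$ and its neighbours, $\E(\chi_i\cdot\chi_j)=0$ when $\dist(i,j)>1$. So $\E\|\sum_i\chi_i\|^2\leq Cn$, and $\hat\theta_{\rm SM}-\theta_0=O_p(n^{-1/2})$.

For any $\theta_n=\theta_0+O_p(n^{-1/2})$, the bound on third derivatives gives
\begin{equation}\label{eq:taylor}
\nabla A(\theta_n)=\nabla A(\theta_0)+n\mathcal{I}_n(\theta_n-\theta_0)+O_p(1),\qquad\nabla^2A(\theta_n)=n\mathcal{I}_n+O_p(n^{1/2}).
\end{equation}
A Newton step from $\theta_n$ therefore yields $\theta_0+n^{-1/2}\mathcal{I}_n^{-1}S_n+O_p(n^{-1})$. This applies to $\tilde\theta$. By strict concavity of $L$ and (\ref{eq:lan}), $\hat\theta$ exists with probability tending to one and is $\sqrt n$-consistent. It is a fixed point of the Newton step, so it has the same expansion. Together with (a), this proves (b).

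(c) The same argument applies to the maximizer under ${\rm H}_0$. By (\ref{eq:lan}),
\[
T_{\rm LR}=\|\Pi_n\mathcal{I}_n^{-1/2}S_n\|^2+o_p(1),
\]
where $\Pi_n$ is a nonrandom orthogonal projection of rank $\ell$. Every subsequence has a further subsequence along which $\Pi_n$ converges, so (a) gives the limit $\chi^2_\ell$.

(d) Round the data and the parameter values to $C\log n$ binary places. Evaluate $A$ to accuracy $n^{-3}$ by Theorem \ref{thm:alg}, and replace its derivatives in (\ref{eq:onestep}) by central differences with step $1/n$. With probability tending to one, all the points used lie in $\Theta$; otherwise return an arbitrary value. The errors in the gradient and the Hessian are $O(1)$, and are absorbed in (\ref{eq:taylor}).

For the restricted maximizer, set the $\ell$ tested coordinates of $\hat\theta_{\rm SM}$ to their null values and take one such Newton step in the other coordinates. Under ${\rm H}_0$, both computed points are within $O_p(n^{-1})$ of the corresponding maximizers. By (\ref{eq:lan}), the resulting statistic is $T_{\rm LR}+o_p(1)$. Only a bounded number of calls to the algorithm of Theorem \ref{thm:alg} is needed.
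\end{proof}

\end{document}
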